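# The biobjective multiarmed bandit with many approximate lexicographic optimal arms: a majority threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Tekin's biobjective multiarmed bandit with $K$ arms and $T$ rounds, the ALEX algorithm has $\epsilon$ lexicographic regret $\tilde O(\sqrt{KT}+K/\epsilon^2)$. We ask how far this can be improved when the learner knows $T$ and knows that at least $n$ arms are $\epsilon$ lexicographic optimal. For expected rewards in $[0,1]^2$, 1-sub-Gaussian noise and $0<\epsilon\le1/2$, we determine the minimax expected sum of the two regrets for all $1\le n<K$ and $T$, up to a factor $O((1+\log T)^{3/2})$. There is a threshold at $n=K/2$. For every $n\le K/2$, the bound of ALEX is tight up to logarithmic factors once $T\ge K^{3/2}/\epsilon^3$, and the regret is $\Omega(\epsilon T)$ as long as $T\le K/\epsilon^2$. For any fixed ratio $n/K>1/2$, the regret is $\tilde O(\sqrt T)$ uniformly in $K$ and $\epsilon$. We also study how often an $\epsilon$ lexicographic optimal arm can be selected. If these arms form at least a fraction $\alpha$ of all arms, and the others have a known small minimum gap, then the best limiting frequency that can be guaranteed uniformly in $K$ is exactly $1/\lfloor1/\alpha\rfloor$.

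**Key words:** Multiarmed bandit, biobjective learning, lexicographic optimality, multiple optimal arms, minimax lower bounds

## 1. Introduction

In the biobjective multiarmed bandit (MAB) of Tekin [1], each arm yields two rewards, and the first has priority. An arm is $\epsilon$ lexicographic optimal if, relative to a lexicographic optimal arm, it loses at most $\epsilon$ in the first objective and nothing in the second. We call such arms *good*. The ALEX algorithm of [1] has expected regret $\tilde O(\sqrt{KT}+K/\epsilon^2)$.

The tolerance $\epsilon$ enlarges the set of acceptable arms, so it is natural to ask whether having many good arms makes learning easier. With a scalar reward it does. If a known fraction $p$ of the arms are optimal, the learner can work with a random sample of about $1/p$ arms, and $K$ disappears from the regret [2–5].

This argument fails in the biobjective MAB. A sample still contains a good arm, but which sampled arms are good is decided by the lexicographic optimal arm, which the sample may miss. We show that this obstacle affects every algorithm, and we determine its cost.

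Suppose that expected rewards lie in $[0,1]^2$, the noise is 1-sub-Gaussian and $0<\epsilon\le1/2$. The learner knows $T$ and knows that at least $n<K$ arms are good. Put $p=n/K$ and $\gamma=\max\{2p-1,0\}$. With the convention $1/0=\infty$, define

$$
\Phi_1=\min\Big\{\epsilon T,\ \sqrt{KT},\ \frac{\sqrt T}{\gamma}\Big\},\qquad
\Phi_2=\min\Big\{T,\ \frac K{\epsilon^2},\ \frac{T^{2/3}}{p^{1/3}},\ \sqrt{\frac T\gamma}\Big\}. \tag{1}
$$

Our main result, Theorem 1, is that the minimax expected sum of the two regrets is $(1-p)(\Phi_1+\Phi_2)$, up to a factor $O((1+\log T)^{3/2})$. It has the following consequences.

- **Half of the arms are not enough.** If $n\le K/2$ and $T\ge K^{3/2}/\epsilon^3$, the rate is $\sqrt{KT}+K/\epsilon^2$, as with a single good arm. If $n\le K/2$ and $T\le K/\epsilon^2$, the regret is $\Omega(\epsilon T)$.
- **A strict majority is enough.** If $n>K/2$, the regret is $\tilde O(\min\{\sqrt{KT},\sqrt T/\gamma\})$, uniformly in $\epsilon$.
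- **One arm can change the exponent.** For fixed even $K\ge4$ and $\epsilon\le T^{-1/3}$, the rate is $T^{2/3}$ at $n=K/2$ and $\sqrt T$ at $n=K/2+1$.

Theorem 2 gives a corresponding threshold for the numbers of suboptimal arms in the two objectives, which are the parameters used in [1]. Theorem 3 computes how often a good arm can be selected when $K$ is arbitrarily large.

## 2. Related work

Lexicographically ordered objectives are studied for contextual bandits in [6], and with and without prior information on the optimal expected rewards in [7]. Regret of order $\sqrt{KT}$, up to logarithms, is obtained in [8] in terms of a parameter that limits the trade-off between objectives. We assume no such limit. The first component of the regret in [1] is a lenient regret in the sense of [9].

A closely related model is the MAB with cost subsidy, for which Sinha et al. [10] prove an $\Omega(K^{1/3}T^{2/3})$ lower bound. Their construction hides a slightly better arm among expensive arms. Lemma 2 below extends this idea to a positive tolerance and a prescribed number of good arms.

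The scalar MAB with many optimal arms is studied by Zhu and Nowak [2] and de Heide et al. [3], from whom we take subsampling. Ji et al. [4, 5] show that with $n$ optimal arms and $T\ge K$, its minimax regret is $\Theta((1-p)\sqrt{T/p})$. That rate depends on $K$ only through $p$ and has no jump at $p=1/2$.

Lee and Valiant [11] determine the adaptive sample complexity of estimating the proportion of one type of coin in a population. Lemma 3 uses a simple Gaussian version of their lower bound, which we prove directly. Our elimination algorithms use the sweeps of successive elimination [12] with different removal rules. To our knowledge, the dependence of the $\epsilon$ lexicographic minimax regret on the number of good arms has not been determined before.

## 3. Problem formulation

This section fixes the model and the performance measure. Table 1 lists the main notation. Superscripts on $\mu$, $\Delta$, $u$ and $\mathrm{Reg}$ index objectives. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

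**Table 1.** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal A$, $K$ | Arm set and its size | $n$ | Promised number of good arms |
| $p$ | $n/K$ | $\gamma$ | Majority margin $[2p-1]_+$ |
| $\Delta_a^i$ | Gap of arm $a$ in objective $i$ | $\mathcal S_i$ | Arms with $\Delta_a^i>0$ |
| $\lambda$ | $1+\log T$ | $c_j$ | Confidence radius $\sqrt{8\lambda/j}$ |
| $N_a$ | Selections of $a$ so far | $N(\mathcal D)$ | Selections from $\mathcal D$ in $T$ rounds |

### 3.1. System model

There are $K\ge2$ arms. In round $t\le T$ the learner selects an arm $a(t)$, possibly at random, and observes its reward vector. Each selection of arm $a$ gives an independent draw from a fixed distribution with mean $\boldsymbol\mu_a=(\mu_a^1,\mu_a^2)\in[0,1]^2$. The noise in each coordinate is 1-sub-Gaussian, and the two coordinates may be dependent.

### 3.2. Approximate lexicographic optimality

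Fix $\epsilon\in(0,1/2]$. As in [1], let $\mu_*^1=\max_a\mu_a^1$ and $\mu_*^2=\max\{\mu_a^2:\mu_a^1=\mu_*^1\}$. An arm with mean $(\mu_*^1,\mu_*^2)$ is lexicographic optimal. The gaps are

$$\Delta_a^1=[\mu_*^1-\epsilon-\mu_a^1]_+,\qquad \Delta_a^2=[\mu_*^2-\mu_a^2]_+ .$$

An arm is *good* if both of its gaps are zero, and *bad* otherwise.

### 3.3. Regret definition

Let $\mathrm{Reg}^i=\sum_{t=1}^T\Delta^i_{a(t)}$ and $\mathrm{Reg}=\mathrm{Reg}^1+\mathrm{Reg}^2\le2T$. For $1\le n<K$, let $\mathcal I_n$ be the class of instances with at least $n$ good arms. The minimax regret is

$$R^*=\inf_{\text{algorithms}}\ \sup_{\mathcal I_n}\ \mathrm E[\mathrm{Reg}],$$

where algorithms may depend on $K,n,\epsilon,T$. Using the larger of the two expected regrets, as in [1], changes $R^*$ by a factor of at most 2.

## 4. The learning algorithms

We use three algorithms, each of which stops after round $T$ regardless of its current stage. Sample means are denoted by $\hat\mu_a^i$. The upper confidence bounds are $u_a^i=\hat\mu_a^i+c_{N_a}$, with $u_a^i=\infty$ if $N_a=0$.

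A *sample of size $m$* is the whole set $\mathcal A$ if $m\ge K$. Otherwise it consists of $m$ independent uniform draws from $\mathcal A$. As in [3], each draw creates a copy that is treated as a separate arm with its own statistics.

PILOT does not need a majority. It estimates a threshold for objective 1 from a pilot set, and then applies an optimistic rule like those of [1, 10].

**Algorithm 1** PILOT

*Input:* pilot set $\mathcal B$, playing set $\mathcal P$, accuracy $\eta>0$, slack $\sigma\ge0$.

1. Select each arm of $\mathcal B$ exactly $\lceil8\lambda/\eta^2\rceil$ times. Set $\theta=\max_{b\in\mathcal B}\hat\mu_b^1-\eta-\sigma$.
2. In each remaining round, select an arm with the largest $u_a^2$ in $\{a\in\mathcal P:u_a^1\ge\theta\}$, or any arm if this set is empty.

The other two algorithms require $\gamma>0$. They keep an active set $\mathcal C$ and a budget $s_i$, which is meant to bound $|\mathcal C\cap\mathcal S_i|$. Both call the following procedure when every active arm has been selected $j$ times.

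**Procedure** $\mathrm{Cut}(i,j)$. While there is an $a\in\mathcal C$ such that at least $|\mathcal C|-s_i$ arms $b\in\mathcal C$ satisfy $\hat\mu_b^i>\hat\mu_a^i+2c_j$, remove $a$ from $\mathcal C$ and decrease $s_i$ by one.

A removal is possible only if $s_i\ge1$, so budgets stay nonnegative.

**Algorithm 2** TRIM

1. Let $\mathcal C$ be a sample of size $\lceil32\lambda/\gamma^2\rceil$, and let $m=|\mathcal C|$. Set $s_0=\lfloor m(1/2-\gamma/4)\rfloor$, $s_1=s_2=s_0$ and $h=m-2s_0$.
2. In sweep $j=1,2,\ldots$, select each arm of $\mathcal C$ once. Then run $\mathrm{Cut}(1,j)$ and $\mathrm{Cut}(2,j)$.

Note that $h\ge\gamma m/2>0$. TRIM does not use $\epsilon$ and does not search for the lexicographic optimal arm. For small $\epsilon$, its regret can be reduced by thinning the active set partway through.

**Algorithm 3** THIN

1. Initialize as in TRIM. Set $j_1=\lceil\gamma^3T\rceil$ and $j_2=\lceil\gamma T\rceil$.
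2. In sweep $j=1,\ldots,j_2$:
   - (a) Select each arm of $\mathcal C$ once.
   - (b) Remove every $a$ with $\hat\mu_a^1<\max_{b\in\mathcal C}\hat\mu_b^1-2c_j-\epsilon$.
   - (c) If $j\le j_1$, run $\mathrm{Cut}(2,j)$.
   - (d) If $j=j_1$, keep each active arm independently with probability $\min\{1,\lambda/(s_2+h)\}$.
3. Commit to an active arm with the largest $\hat\mu_a^2$ for all remaining rounds.

If $\mathcal C$ ever becomes empty, THIN selects arbitrary arms.

## 5. Regret analysis

We first prove three lower bounds, then analyze the algorithms, and finally combine the results.

### 5.1. Lower bounds

All instances in this subsection have Gaussian rewards with identity covariance. Let $P$ and $P'$ be the laws of the history of one algorithm under means $\boldsymbol\mu$ and $\boldsymbol\mu'$. The history includes the algorithm's random seed. The divergence decomposition [13, Lemma 15.1] and Pinsker's inequality give, for any statistic $Z\in[0,T]$,

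$$
\mathrm{KL}(P\|P')=\frac12\sum_a\mathrm E[N(a)]\,\|\boldsymbol\mu_a-\boldsymbol\mu_a'\|^2,\qquad
|\mathrm EZ-\mathrm E'Z|\le T\sqrt{\mathrm{KL}(P\|P')/2}. \tag{2}
$$

We also use $\mathrm{kl}(\mathrm EZ/T,\mathrm E'Z/T)\le\mathrm{KL}(P\|P')$, where $\mathrm{kl}$ is the Bernoulli divergence [14, Lemma 1]. In each proof we fix an algorithm and let $R$ be its worst-case expected regret on $\mathcal I_n$.

The first bound already holds for scalar rewards [4, 5]. We include a short proof.

**Lemma 1** *$R^*\ge e^{-3/2}(1-p)\sqrt T$.*

**Proof** Let $d=T^{-1/2}$, and give every arm the mean $(0,d)$. Let $\mathcal D$ consist of the $K-n$ arms with the most expected selections, so that $x:=\mathrm EN(\mathcal D)/T\ge1-p$. Changing the means in $\mathcal D$ to $(0,0)$ gives an instance in $\mathcal I_n$. With $y=\mathrm E'N(\mathcal D)/T$, we have

$$x\log(x/y)-x\le\mathrm{kl}(x,y)\le d^2Tx/2=x/2 .$$

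Hence $y\ge e^{-3/2}x$, and the claim follows from $R\ge dTy$. □

In the next construction, the learner can rule out a small change in objective 1 only by selecting arms that are costly in objective 2, or by finding a few changed arms among many free ones.

**Lemma 2** *If $p\le3/4$, then $R^*\ge\Phi_2/256$.*

**Proof** We may assume that $R\le T/12$ and $R\le K/(256\epsilon^2)$. The first instance has a set $\mathcal F$ of $n$ arms with mean $(0,1)$ and a set $\mathcal G$ of $K-n\ge K/4$ arms with mean $(0,0)$. It belongs to $\mathcal I_n$, so $\mathrm EN(\mathcal G)\le R$.

Rank the arms by their expected numbers of selections in this instance. Let $\mathcal G'$ consist of the $\min\{n,K-n\}$ least selected arms of $\mathcal G$, and let $z$ be the least selected of these. Let $\mathcal F'$ consist of the $\gamma K=[2n-K]_+$ least selected arms of $\mathcal F$. Then $\mathcal D=\mathcal F'\cup\mathcal G'$ has $n$ arms, and

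$$
\mathrm EN(\mathcal G')\le\min\{R,4pR\},\quad \mathrm EN(z)\le\frac{4R}K,\quad
\mathrm EN(\mathcal F')\le\frac{\gamma T}p\le\min\Big\{2\gamma T,\frac{2T}3\Big\}.
$$

In particular, $\mathrm EN(\mathcal D)\le3T/4$.

Set $d=\min\{\frac12,\frac18(4pR+2\gamma T)^{-1/2}\}$. In the second instance, raise the first coordinate to $d$ on $\mathcal D\setminus\{z\}$ and to $d+\epsilon$ at $z$. Now $z$ is the unique best arm in objective 1, so $\mu_*^2=0$. The good arms are exactly those of $\mathcal D$, and every other arm has $\Delta_a^1=d$. Using $(d+\epsilon)^2\le2d^2+2\epsilon^2$ in Eq. (2) gives

$$\mathrm{KL}(P\|P')\le d^2(4pR+2\gamma T)+4\epsilon^2R/K\le1/32 .$$

Thus $\mathrm E'N(\mathcal D)\le7T/8$, and so $R\ge dT/8$.

If $d=1/2$, then $R\ge T/16$. Otherwise $R^2(4pR+2\gamma T)\ge2^{-12}T^2$. One of the two terms on the left is then at least $2^{-13}T^2$, which gives $R\ge p^{-1/3}T^{2/3}/32$ or $R\ge\sqrt{T/\gamma}/128$. □

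The third bound explains the failure of subsampling. One hidden arm decides which of two large populations is good. The learner must either find this arm or find out which population is the majority.

**Lemma 3** *Let $\beta=\max\{\gamma,K^{-1/2}\}$. If $\beta\le1/48$, then $R^*\ge\Phi_1/400$.*

**Proof** We have $K\ge48^2$, $n\le(1+\beta)K/2$ and $\Phi_1=\min\{\epsilon T,\sqrt T/\beta\}$. Set

$$d=\min\{\epsilon,\ 1/(100\beta\sqrt T)\},\qquad q_\pm=2/3\pm4\beta\in[7/12,3/4].$$

*Two priors.* Fix a set $\mathcal H$ of $\lfloor K/4\rfloor$ arms with mean $(\epsilon,0)$. Under prior $\pm$, each arm outside $\mathcal H$ independently has mean $(0,d)$ with probability $q_\pm$, and mean $(d,0)$ otherwise. Let $\mathcal X$ be the set of arms with mean $(0,d)$. Finally, draw $z$ uniformly from $\mathcal H$ and modify its mean as follows.

- Under prior $+$, set $\boldsymbol\mu_z=(\epsilon,d)$. Then $(\mu_*^1,\mu_*^2)=(\epsilon,d)$, the good set is $\mathcal X\cup\{z\}$, and $\mathrm{Reg}=d\,(T-N(\mathcal X)-N(z))$.
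- Under prior $-$, set $\boldsymbol\mu_z=(\epsilon+d,0)$. Then $(\mu_*^1,\mu_*^2)=(\epsilon+d,0)$. Since $d\le\epsilon$, the good set is $\mathcal A\setminus\mathcal X$, and $\mathrm{Reg}=d\,N(\mathcal X)$.

The mean of $|\mathcal X|$ is at least $K/2+3\beta K$ under prior $+$ and at most $K/2-3\beta K+1$ under prior $-$. In either case the instance lies outside $\mathcal I_n$ only after a one-sided deviation of at least $2\beta K$. By Hoeffding's inequality, this has probability at most $e^{-8\beta^2K}\le e^{-8}$.

*Finding $z$ is hard.* Let $P_\pm$ be the joint law of $\mathcal X$, $z$ and the history. Let $Q_\pm$ be the corresponding law when $z$ is drawn but its mean is not modified. Under $Q_\pm$, the arm $z$ is independent of the history, so

$$\mathrm E_{Q_\pm}N(z)\le T/|\mathcal H|\le5\beta^2T. \tag{3}$$

Applying Eq. (2) conditionally on $(\mathcal X,z)$ gives $\mathrm{KL}(Q_\pm\|P_\pm)\le\frac52\beta^2d^2T$. By Pinsker's inequality, the total variation distance satisfies

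$$\mathrm{TV}(Q_\pm,P_\pm)\le0.02. \tag{4}$$

*Finding the majority is hard.* Let $\pi_t^\pm$ be the probability under $Q_\pm$ that $a(t)\in\mathcal X$, given the history up to and including the choice of $a(t)$. Both probabilities are zero if $a(t)\in\mathcal H$.

Suppose that $a(t)\notin\mathcal H$. The likelihood factorizes over arms, so the posterior odds equal $q_\pm/(1-q_\pm)$ times the likelihood ratio of this arm's own past rewards. That ratio is the same for both signs. The function $\log(q/(1-q))$ has derivative at most $16/3$ on $[7/12,3/4]$, and its inverse is $1/4$-Lipschitz on $\mathbb R$. Hence, for every history,

$$|\pi_t^+-\pi_t^-|\le\tfrac14\cdot\tfrac{16}3\cdot8\beta\le11\beta. \tag{5}$$

If $a(t)\in\mathcal H$, the next reward has the same conditional law under $Q_+$ and $Q_-$. Otherwise its conditional density is $f_\pm=\pi_t^\pm\varphi+(1-\pi_t^\pm)\psi$, where $\varphi$ and $\psi$ are the Gaussian densities with means $(0,d)$ and $(d,0)$. Since $d\le1/2$,

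$$\int\frac{(\varphi-\psi)^2}{\varphi}=\int\frac{(\varphi-\psi)^2}{\psi}=e^{2d^2}-1\le3d^2 .$$

One of the two weights in $f_-$ is at least $1/2$. Therefore

$$\mathrm{KL}(f_+\|f_-)\le\int\frac{(f_+-f_-)^2}{f_-}\le2(11\beta)^2\cdot3d^2=726\beta^2d^2 .$$

By the chain rule, the laws of the history alone under $Q_+$ and $Q_-$ have divergence at most $726\beta^2d^2T\le0.0726$. Their total variation distance is thus at most $0.2$.

Although $N(\mathcal X)$ is not a function of the history, we have $\mathrm E_{Q_\pm}N(\mathcal X)=\mathrm E_{Q_\pm}\sum_t\pi_t^\pm$, and these sums are functions of the history with values in $[0,T]$. With Eq. (5), this gives

$$\mathrm E_{Q_+}N(\mathcal X)-\mathrm E_{Q_-}N(\mathcal X)\le(0.2+11\beta)T\le0.43\,T. \tag{6}$$

*The regret.* By Eqs. (3), (4) and (6),

$$\mathrm E_{P_+}\mathrm{Reg}+\mathrm E_{P_-}\mathrm{Reg}\ge dT\,(1-0.43-0.04-5\beta^2)\ge0.52\,dT .$$

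On all these instances $\mathrm{Reg}\le dT$, so the left side is at most $2R+2e^{-8}dT$. Thus $R\ge dT/4\ge\Phi_1/400$. □

### 5.2. Upper bounds

Let $\mathcal E$ be the event that $|\hat\mu_a^i-\mu_a^i|\le c_{N_a}$ throughout the run, for both objectives and every arm with $N_a\ge1$.

**Lemma 4** *For each algorithm, conditionally on its initial sample, $\Pr(\mathcal E^c)\le1/T$.*

**Proof** At most $T$ arms are ever selected. Generate the $T$ potential rewards of an arm when it is first selected. Given the past, these are independent and identically distributed. A union bound over the order of first selection, the number of rewards, the objective and the sign gives $\Pr(\mathcal E^c)\le4T^2e^{-4\lambda}\le1/T$. □

Since $\mathrm{Reg}\le2T$, an event of probability $O(1/T)$ contributes $O(1)$ to the expected regret. We will also use $\sum_{j\le N}c_j\lesssim\sqrt{\lambda N}$. Write $W=p^{-1/3}T^{2/3}$.

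**Lemma 5** *$R^*\lesssim\lambda\min\{\sqrt{KT}+K/\epsilon^2,\ \sqrt{KT}+W,\ \epsilon T+W\}$.*

**Proof** Run PILOT. Suppose that $\mathcal E$ holds and that $\mathcal P$ contains a good arm $b$ with $\mu_b^1\ge\theta$. Then $b$ is always eligible in step 2. An arm $a$ selected in that step with $N_a\ge1$ therefore satisfies

$$\mu_a^1\ge\theta-2c_{N_a},\qquad \mu_a^2\ge\mu_b^2-2c_{N_a}.$$

First selections cost at most $2\min\{|\mathcal P|,T\}$ in total. For $\eta\le1$, summing over rounds and using the Cauchy–Schwarz inequality gives

$$\mathrm{Reg}\lesssim\lambda|\mathcal B|/\eta^2+T[\mu_*^1-\epsilon-\theta]_++\sqrt{\lambda|\mathcal P|T}. \tag{7}$$

For the first bound, take $\mathcal B=\mathcal P=\mathcal A$, $\eta=\epsilon/2$ and $\sigma=0$. On $\mathcal E$ we have $\theta\in[\mu_*^1-\epsilon,\mu_*^1]$, so Eq. (7) applies with $b$ lexicographic optimal.

For the other two bounds, let $\eta=(\lambda^2/(pT))^{1/3}$, so that $\eta T=\lambda^{2/3}W$. If $\eta>1$, both follow from $\mathrm{Reg}\le2T$. Otherwise let $\mathcal B$ be a sample of size $\lceil\lambda/p\rceil$. Then $\lambda|\mathcal B|/\eta^2\lesssim\eta T$, and $\mathcal B$ contains a good arm with probability at least $1-1/T$. Assume that it does and that $\mathcal E$ holds.

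With $\mathcal P=\mathcal A$ and $\sigma=0$, we have $\theta\in[\mu_*^1-\epsilon-2\eta,\mu_*^1]$. Eq. (7), with $b$ lexicographic optimal, gives the second bound.

With $\mathcal P=\mathcal B$ and $\sigma=\epsilon$, we have $\theta\in[\mu_*^1-2\epsilon-2\eta,\mu_*^1-\epsilon]$. Any good arm of $\mathcal B$ can then serve as $b$. Since $\sqrt{\lambda|\mathcal B|T}\lesssim\eta^{3/2}T\le\eta T$, Eq. (7) gives the third bound. □

The next lemma shows that a budget remains valid even when Cut spends it on a good arm.

**Lemma 6** *Suppose that the confidence bounds hold and that $|\mathcal C\cap\mathcal S_i|\le s_i<|\mathcal C|$ before $\mathrm{Cut}(i,j)$. Then these inequalities also hold afterwards, and every remaining arm has $\Delta_a^i\le4c_j$.*

**Proof** Each removal preserves $|\mathcal C|-s_i$. Suppose that $a$ is removed. If $a\in\mathcal S_i$, then $|\mathcal C\cap\mathcal S_i|$ and $s_i$ both decrease by one.

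Now let $a\notin\mathcal S_i$. At least $|\mathcal C|-s_i$ active arms have a strictly larger mean than $a$ in objective $i$. The remaining active arms number at most $s_i$, and they include $a$ and all of $\mathcal C\cap\mathcal S_i$. Hence $|\mathcal C\cap\mathcal S_i|\le s_i-1$ already held before the removal.

When the procedure stops, each $a\in\mathcal C$ has at least $s_i+1$ active arms $b$ with $\hat\mu_b^i\le\hat\mu_a^i+2c_j$. One of them lies outside $\mathcal S_i$, and for this arm $\mu_a^i\ge\mu_b^i-4c_j$. □

**Lemma 7** *Let $\gamma>0$, and let $J$ be the number of bad arms in the initial sample of TRIM. On $\mathcal I_n$, $\Pr(J>s_0)\le\min\{1,m(1-p)\}/T$, and TRIM satisfies*

$$\mathrm E[\mathrm{Reg}]\lesssim\lambda\min\{\sqrt{KT},\sqrt T/\gamma\}.$$

*If $p\ge3/4$, it also satisfies $\mathrm E[\mathrm{Reg}]\lesssim\lambda^{3/2}(1-p)\sqrt T$.*

**Proof** If the sample is $\mathcal A$, then $J\le K(1-\gamma)/2$, so $J\le s_0$. Otherwise $J\sim\mathrm{Bin}(m,q)$ with $q\le1-p=(1-\gamma)/2$. Since $m\gamma\ge8$, we have $s_0\ge mq+m\gamma/8$. Hoeffding's inequality gives $\Pr(J\ge s_0)\le e^{-m\gamma^2/32}\le1/T$. In addition,

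$$\Pr(J>s_0)\le\mathrm E[J\,\mathbf 1\{J>s_0\}]=mq\Pr(\mathrm{Bin}(m-1,q)\ge s_0)\le mq/T .$$

This proves the first claim.

On $\mathcal E\cap\{J\le s_0\}$, Lemma 6 applies in every sweep. Indeed, $|\mathcal C|-s_1-s_2=h>0$ throughout, and a removal made for one objective cannot increase the number of active arms that are suboptimal in the other. A bad arm selected $N\ge1$ times therefore costs at most $2+8\sum_{j<N}c_j\lesssim\sqrt{\lambda N}$. By the Cauchy–Schwarz inequality, $\mathrm{Reg}\lesssim\sqrt{\lambda JT}$.

There is no regret when $J=0$, so the complementary event contributes at most

$$2T\Pr(J>s_0)+2\Pr(J\ge1)\le4\min\{1,m(1-p)\}.$$

Since $\sqrt J\le\min\{\sqrt m,J\}$ and $\mathrm EJ\le m(1-p)$, we obtain

$$\mathrm E[\mathrm{Reg}]\lesssim\sqrt{\lambda T}\,\min\{\sqrt m,\ m(1-p)\}.$$

Both regret bounds follow from $m\le\min\{K,33\lambda/\gamma^2\}$. □

**Lemma 8** *If $\gamma^3T\ge1$, then on $\mathcal I_n$ THIN satisfies $\mathrm E[\mathrm{Reg}]\lesssim\epsilon T+\lambda^{3/2}\sqrt{T/\gamma}$.*

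**Proof** Suppose that $J\le s_0$ and that the confidence bounds hold up to the thinning step. We claim that until this step

$$|\mathcal C\cap\mathcal S_2|\le s_2\quad\text{and}\quad\mathcal C\text{ contains at least }s_2+h\text{ good arms}. \tag{8}$$

This holds initially because $m-s_0=s_0+h$. Step 2(b) removes only arms with $\mu_a^1<\mu_*^1-\epsilon$, which are bad. Step 2(c) preserves the first property by Lemma 6. It preserves the second because it removes one arm for each unit subtracted from $s_2$.

Let $\mathcal C'$ be the set kept in step 2(d). Conditionally on any history of the kind just considered, Eq. (8) gives

$$
\Pr(\mathcal C'\text{ has no good arm})\le e^{-\lambda},\qquad
\mathrm E|\mathcal C'|\le\frac{\lambda m}h\le\frac{2\lambda}\gamma,\qquad
\mathrm E|\mathcal C'\cap\mathcal S_2|\le\lambda. \tag{9}
$$

By Lemmas 4 and 7 and Eq. (9), except with probability at most $3/T$, the event $\mathcal E$ holds, $J\le s_0$, and a good arm is always active. Comparison with such an arm shows that every survivor of step 2(b) in sweep $j$ has $\Delta_a^1\le\epsilon+4c_j$. It also shows that the arm chosen in step 3 has $\Delta_a^2\le2c_{j_2}$. By Lemma 6, every survivor of sweep $j\le j_1$ has $\Delta_a^2\le4c_j$. Consequently,

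$$
\mathrm{Reg}\lesssim\epsilon T+m\sqrt{\lambda j_1}+|\mathcal C'|\sqrt{\lambda j_2}+|\mathcal C'\cap\mathcal S_2|\,j_2c_{j_1}+Tc_{j_2}.
$$

After $\epsilon T$, the four terms account for the first $j_1$ sweeps, objective 1 in the later sweeps, objective 2 in the later sweeps, and step 3. Stages that are not reached contribute nothing.

We have $m\lesssim\lambda/\gamma^2$, $j_1\in[\gamma^3T,2\gamma^3T]$ and $j_2\in[\gamma T,2\gamma T]$. By Eq. (9), each of the four terms contributes $\lesssim\lambda^{3/2}\sqrt{T/\gamma}$ in expectation. □

### 5.3. The minimax regret

**Theorem 1** *There are absolute constants $C_1,C_2>0$ such that, in the model of Section 3, for all $1\le n<K$, $T\ge1$ and $\epsilon\in(0,1/2]$,*

$$C_1(1-p)(\Phi_1+\Phi_2)\ \le\ R^*\ \le\ C_2(1+\log T)^{3/2}(1-p)(\Phi_1+\Phi_2),$$

*where $\Phi_1$ and $\Phi_2$ are given in Eq. (1).*

**Proof** *Lower bound.* Let $\beta$ be as in Lemma 3. If $\beta\le1/48$, that lemma gives $\Phi_1\lesssim R^*$. Otherwise $\Phi_1\le48\sqrt T$, and Lemma 1 gives $(1-p)\Phi_1\lesssim R^*$. If $p\le3/4$, Lemma 2 gives $\Phi_2\lesssim R^*$. Otherwise $\Phi_2\le\sqrt{2T}$, and Lemma 1 gives $(1-p)\Phi_2\lesssim R^*$.

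*Upper bound.* Since $p\ge1/K$,

$$\sqrt T\le W\le K^{1/3}T^{2/3}=(\epsilon T)^{2/3}(K/\epsilon^2)^{1/3}\le\epsilon T+K/\epsilon^2. \tag{10}$$

Every entry in Eq. (1) other than $\epsilon T$ and $K/\epsilon^2$ is at least $\sqrt T$. Hence $\Phi_1+\Phi_2\ge\sqrt T$, and Lemma 7 settles the case $p\ge3/4$.

For $p<3/4$, it suffices to show that $R^*\lesssim\lambda^{3/2}(A+B)$ for every finite entry $A$ of $\Phi_1$ and $B$ of $\Phi_2$. This is trivial for $B=T$. The other cases are as follows.

- If $A\ne\epsilon T$ and $\gamma>0$, use Lemma 7.
- If $A=\sqrt{KT}$ and $\gamma=0$, use the first two bounds of Lemma 5.
- If $A=\epsilon T$ and $B\in\{W,K/\epsilon^2\}$, use the third bound of Lemma 5 and Eq. (10).
- If $A=\epsilon T$ and $B=\sqrt{T/\gamma}$, use Lemma 8 when $\gamma^3T\ge1$. When $0<\gamma^3T<1$, we have $W\le2^{1/3}T^{2/3}\le2^{1/3}B$, and the third bound of Lemma 5 applies. □

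Theorem 2 of [1] bounds the two regrets by $\tilde O(\sqrt{|\mathcal S_1|T})$ and $\tilde O(\sqrt{|\mathcal S_2|T}+|\mathcal S_2|/\epsilon^2)$. The next theorem shows when known bounds on $|\mathcal S_1|$ and $|\mathcal S_2|$ allow the last term to be deleted.

**Theorem 2** *In the model of Section 3, replace the promise about $n$ by the promise that $|\mathcal S_1|\le s_1$ and $|\mathcal S_2|\le s_2$, for known integers $s_1,s_2\ge1$.*

*(i) If $s_1+s_2<K$, there is an algorithm with $\mathrm E[\mathrm{Reg}^i]\lesssim\sqrt{\lambda|\mathcal S_i|T}$ for $i=1,2$.*

*(ii) If $s_1+s_2=K$, every algorithm has worst-case expected regret at least $\min\{s_2/\epsilon^2,T^{2/3}\}/64$.*

**Proof** For (i), run step 2 of TRIM from $\mathcal C=\mathcal A$ with the given budgets. The quantity $|\mathcal C|-s_1-s_2$ stays positive, so on $\mathcal E$ Lemma 6 always applies. Summing over $\mathcal S_i$ as in Lemma 7 gives the bound on $\mathcal E$. The event $\mathcal E^c$ contributes at most $\min\{1,|\mathcal S_i|\}$.

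For (ii), let $R$ be the worst-case expected regret. We may assume that $R\le T/12$ and $R\le s_2/(64\epsilon^2)$. Use the two instances of Lemma 2 with $|\mathcal F|=s_1$, $|\mathcal G|=s_2$, $\mathcal D=\mathcal G$ and $d=\min\{1/2,1/(8\sqrt R)\}$. Their suboptimal sets $(\mathcal S_1,\mathcal S_2)$ are $(\emptyset,\mathcal G)$ and $(\mathcal F,\emptyset)$, so both satisfy the promise. The divergence is at most $d^2R+\epsilon^2R/s_2\le1/32$. As before, $R\ge dT/8$, which gives $R\ge T^{2/3}/16$. □

## 6. The fraction of approximate lexicographic optimal selections

The experiments in [1] also report how often a good arm is selected. When $K$ is unrestricted, the best limiting guarantee for this quantity can be computed exactly.

Fix $\alpha\in(0,1)$, let $L=\lfloor1/\alpha\rfloor$, and fix $0<\eta\le\epsilon/L$. Consider the $K$-armed instances in which at least $\alpha K$ arms are good and every bad arm has $\max\{\Delta_a^1,\Delta_a^2\}\ge\eta$. Let $V(K,T)$ be the supremum, over algorithms that know these parameters, of the worst-case expected fraction of rounds in which a good arm is selected.

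We need a consequence of the classical greedy argument for piercing intervals.

**Lemma 9** *Given $m$ points in the plane, counted with multiplicity, call a quadrant $[x,\infty)\times[y,\infty)$ heavy if it contains more than $m/(L+1)$ of them. Some set of at most $L$ of the points meets every heavy quadrant.*

**Proof** List the distinct Pareto maximal points by increasing first coordinate. Their second coordinates decrease, so each heavy quadrant meets the list in a nonempty interval.

Among any $L+1$ heavy quadrants, two share one of the $m$ points. These two also share a maximal point that dominates it. Hence no $L+1$ of the intervals are pairwise disjoint.

Repeatedly choose the leftmost right endpoint among the intervals not yet met. The intervals that supply these endpoints are pairwise disjoint, so the process ends within $L$ steps. □

**Theorem 3** *For fixed $\epsilon\in(0,1/2]$, $\alpha\in(0,1)$ and $0<\eta\le\epsilon/\lfloor1/\alpha\rfloor$,*

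$$\lim_{T\to\infty}\ \inf_{K\ge2}V(K,T)=\frac1{\lfloor1/\alpha\rfloor}.$$

**Proof** *Achievability.* Let $\kappa=\alpha-1/(L+1)>0$. Take a sample of size $\lceil\lambda/\kappa^2\rceil$, and let $m$ be its cardinality. By Hoeffding's inequality, more than $m/(L+1)$ of its arms are good with probability at least $1-1/T$. Select each sampled arm $M=\lceil33\lambda/\eta^2\rceil$ times, so that $2c_M<\eta$.

On $\mathcal E$, the estimated mean of every good sampled arm lies in the quadrant

$$[\mu_*^1-\epsilon-c_M,\infty)\times[\mu_*^2-c_M,\infty).$$

Conversely, an arm whose estimate lies there has both gaps at most $2c_M<\eta$, and so is good.

Apply Lemma 9 to the estimates, and commit to a uniformly random arm from the resulting set. With probability at least $1-2/T$, this set contains a good arm. Therefore, for every $K$,

$$V(K,T)\ge\frac1L-\frac{2+mM}{T},$$

and the last term tends to zero uniformly in $K$.

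*Impossibility.* Let $K$ be a multiple of $L$. Split the arms into equal groups $\mathcal G_1,\ldots,\mathcal G_L$, and give the arms of $\mathcal G_j$ Gaussian rewards with mean $(j\epsilon/L,\ 1-j/L)$. Choose an arm $z$ uniformly at random, and add $\epsilon$ to the first coordinate of its mean.

If $z\in\mathcal G_j$, then $\mu_*^1-\epsilon=j\epsilon/L$ and $\mu_*^2=1-j/L$. The good set is therefore exactly $\mathcal G_j$, which has $K/L\ge\alpha K$ arms. Every other arm has a gap of at least $\epsilon/L$, so the instance is admissible.

Couple the run with a run on the instance in which $z$ is not modified. The two runs agree unless the unmodified run selects $z$, which has probability at most $T/K$. The unmodified run is independent of $z$, so it spends an expected fraction $1/L$ of its rounds in the group of $z$. Hence $V(K,T)\le1/L+T/K$. Letting $K\to\infty$ completes the proof. □

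With a scalar reward, the corresponding limit is 1 for every $\alpha>0$, because the learner can commit to the best arm of a sample. Here it is 1 exactly when $\alpha>1/2$. At $\alpha=1/2,1/3,1/4,\ldots$ it equals $\alpha$, which a learner already attains by selecting arms at random and ignoring all rewards.

## 7. Conclusion

For bounded means, sub-Gaussian noise and $0<\epsilon\le1/2$, we determined up to logarithmic factors how the minimax $\epsilon$ lexicographic regret depends on a known lower bound on the number of good arms. At long horizons, the worst-case guarantee of ALEX can be improved only by logarithmic factors, even when half of the arms are known to be good. A strict majority removes the $1/\epsilon^2$ term, and a majority by a constant margin also removes the dependence on $K$.

Two questions remain open. Our upper and lower bounds differ by a factor $O((1+\log T)^{3/2})$. Our algorithms also need to know $n$. Full adaptation to $n$ is already impossible with scalar rewards [2, 4], and its exact cost in the biobjective MAB is not determined here.
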